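# Global convergence of Newton and SQP methods for quasilinear parabolic optimal control problems with monotone conductivity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the equation $\partial_t y-\operatorname{div}(\xi(y)\mu\nabla y)=g$ with symmetric $\mu$ and a conductivity $\xi$ that is monotone, Lipschitz continuous and bounded between positive constants. We prove that the undamped Newton method converges in $L^2$ from every initial guess in $L^2$. If the solution is bounded and one-sidedly Lipschitz in time, as it is for regular data, the convergence is geometric. The constants depend only on $\xi$ and these two bounds. They are independent of the domain, the dimension and $\mu$, and, for implicit Euler schemes with M-matrix structure, of the mesh. This uniform rate is optimal up to a logarithm in the exponent.

We then treat tracking problems with purely time-dependent controls, regular data and $\xi\in C^1$ with $\xi'\neq0$, using a full-step sequential quadratic programming (SQP) method with truncated Hessian. If the subproblems are restricted to a small $L^2$-ball around a solution satisfying the no-gap second order condition, the method converges R-linearly from every initial state and adjoint state. If the ball is replaced by a sufficiently large proximal term and the initial control has bounded variation, all accumulation points are stationary, with a mesh-independent bound on the residuals. The main tool is a truncated duality inequality for Fokker–Planck equations with measurable coefficients.

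**Keywords** Optimal control · Quasilinear parabolic equation · Newton's method · Sequential quadratic programming · Global convergence · Mesh independence

**Mathematics Subject Classification** 35K59 · 49K20 · 49M15 · 65J15 · 90C55

## 1 Overview

The function space theory of full-step SQP methods for optimal control is local. For semilinear parabolic equations it was developed by Tröltzsch (1999), among others. Casas and Mateos (2025) recently proved local quadratic convergence of a reduced SQP method under no-gap second order conditions and strict complementarity. Convergence from remote starting points is usually enforced by trust regions or line searches, see Ziems and Ulbrich (2011). Damping plays the same role for quasilinear elliptic equations (Heid 2022; Bringmann et al. 2025).

Optimality conditions for quasilinear parabolic problems are due to Bonifacius and Neitzel (2018) and Casas and Chrysafinos (2018). Our starting point is the analysis of the SQP method for these problems by Hoppe and Neitzel (2021), who ask how much locality the method needs. Their Theorem 6.15 gives superlinear convergence under two restrictions. The subproblems are confined to an $L^2$-ball around the unknown optimal control, and the initial state and adjoint state must be close to the optimal ones in maximal regularity norms. Their computations ignore both restrictions: they start from zero, take full steps and converge. In all their examples the conductivity is monotone on the relevant range. We show that monotonicity has global consequences.

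First, the undamped Newton method for the state equation converges from every initial guess (Theorem 5.2). If the solution $\bar y$ is bounded and one-sidedly Lipschitz in time, then
$$\|y_k-\bar y\|_{L^2}\le Cq^k\|y_0-\bar y\|_{L^2},\qquad q<1,$$
where $C$ and $q$ depend only on $\xi$ and these bounds. The spatial operator may be the generator of any symmetric sub-Markovian semigroup, and time may be continuous or discretized on an arbitrary grid. In a fully discrete problem, the number of steps before quadratic convergence sets in grows at most logarithmically as the smallest cell shrinks.

Second, the initial guess of the SQP method need not be close to the solution (Theorem 6.3). This requires regular data, $\xi'\ne0$, the no-gap second order condition and a sufficiently small ball for the controls. Our only change to the method of Hoppe and Neitzel is a pointwise truncation of the Hessian, which is inactive at the solution.

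Third, under the same assumptions on $\xi$ and the data, the ball can be replaced by a sufficiently large proximal term for the control (Theorem 6.4). The method then uses convex subproblems and needs no knowledge of the solution, no line search and no solution of the nonlinear equation. Its residuals are square summable with a mesh-independent bound. For large Tikhonov parameter the proximal term can be omitted, and the convergence is geometric.

These results rest on the convexity of the Kirchhoff transform $\Xi(s)=\int_0^s\xi$ for nondecreasing $\xi$. The time integral of $\Xi(y)$ solves a Hamilton–Jacobi–Bellman equation with controlled diffusion, and Newton's method becomes policy iteration. The link between the two methods is classical (Puterman and Brumelle 1979). In finite dimensions, convergence without a uniform rate follows from the monotone Newton theorem (Ortega and Rheinboldt 1970, Sect. 13.3); see also Brugnano and Casulli (2008). In function space, global geometric rates are known for controlled drift (Kerimkulov et al. 2020; Gomes et al. 2026) and for weak dependence of the diffusion on the control (Tran et al. 2025). For fully nonlinear equations, Gomes et al. (2026) prove local convergence.

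The difficulty with controlled diffusion is that the Green's functions of different iterates are not comparable. We show that the set on which such a function is small has small measure *relative to the squared error of the iterate*. This follows from Proposition 4.3, a truncated version of the duality estimate of Pierre and Schmitt (2000). Its proof uses monotonicity along the heat flow, a technique from harmonic analysis, see Carbonaro and Dragičević (2017). The integrand is an analogue of the quasiconvex functions of Šverák (1992), from which Faraco and Zhong (2003) derived reverse Hölder inequalities. Dimension-dependent estimates of a related kind for Green's functions go back to Fabes and Stroock (1984).

Our rates in function space are linear, so they complement the local superlinear theory. Section 8 shows that an essentially faster uniform rate is impossible. For a fixed elliptic operator we do not know whether convergence from an arbitrary guess is eventually superlinear.

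Sections 2 and 3 introduce the problem and the method. Section 4 contains the duality inequality. Newton's method is treated in Sect. 5 and the SQP method in Sect. 6. The proof of a regularity result is deferred to Sect. 7.

**Notation** We write $I=(0,T)$ and $Q=I\times\Omega$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(Q)$ or $L^2(I,\mathbb R^\ell)$, and $(\cdot,\cdot)$ to $L^2(\Omega)$. Integrals without a domain are taken over $Q$, and $|E|$ is the measure of $E$. By $\operatorname{Var}u$ we mean the sum of the total variations of the components of $u$. We put $s_+=\max\{s,0\}$.

## 2 Model problem and assumptions

### 2.1 The model problem

With $\Xi(s)=\int_0^s\xi$ and $A=-\operatorname{div}(\mu\nabla\cdot)$ we have $-\operatorname{div}(\xi(y)\mu\nabla y)=A\Xi(y)$. We therefore consider
$$\left\{\begin{aligned}&\min\ J(y,u):=\tfrac12\|y-y_d\|^2+\tfrac\gamma2\|u\|^2\\ &\text{subject to}\quad u\in U_{ad},\qquad \partial_ty+A\Xi(y)=f+Bu,\qquad y(0)=y_{\rm in}.\end{aligned}\right.\tag{OCP}$$
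Here $\gamma>0$, $(Bu)(t)=\sum_{i=1}^\ell u_i(t)b_i$, and $U_{ad}=\{u\in L^2(I,\mathbb R^\ell):u_a\le u\le u_b\}$ with constant vectors $u_a\le u_b$.

### 2.2 Assumptions

**Assumption 2.1** $\Omega$ is a finite measure space with separable $L^2(\Omega)$. The operator $A$ is self-adjoint and nonnegative in $L^2(\Omega)$, and $0\le v\le1$ implies $0\le e^{-sA}v\le1$ for all $s>0$.

This holds for $-\operatorname{div}(\mu\nabla\cdot)$ with symmetric, measurable, bounded and coercive $\mu$ and homogeneous mixed boundary conditions on any bounded open set in $\mathbb R^d$ (Ouhabaz 2005, Chap. 4). If $\Omega$ is a finite set, the assumption means that
$$(Av,\varphi)=\mathcal E(v,\varphi):=\frac12\sum_{i,j\in\Omega\cup\{*\}}c_{ij}(v_i-v_j)(\varphi_i-\varphi_j),\qquad c_{ij}=c_{ji}\ge0,\tag{1}$$
where $*$ is an additional boundary node and $v_*=\varphi_*=0$. This covers two-point finite volume schemes and mass-lumped linear finite elements with nonpositive off-diagonal stiffness entries, with $\Xi$ evaluated at the nodes. It does not cover general Galerkin methods.

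**Assumption 2.2** The function $\xi$ is nondecreasing, has Lipschitz constant $L$, and takes values in $[\lambda,\Lambda]$, where $0<\lambda<\Lambda$.

The case of nonincreasing $\xi$ reduces to this one by the substitution $y\mapsto-y$. Assumptions 2.1 and 2.2 hold throughout. The next one is imposed in all statements about (OCP), but not in Sects. 4.3, 5 and 8.

**Assumption 2.3** We have $\xi\in C^1(\mathbb R)$ and $\xi'>0$. The functions $b_i$ and $y_{\rm in}$ are bounded, $\Xi(y_{\rm in})\in\operatorname{dom}A$, and $A\Xi(y_{\rm in})\in L^\infty(\Omega)$. The maps $f,y_d:[0,T]\to L^\infty(\Omega)$ are Lipschitz continuous.

We denote by $K_0$ a common bound for the norms of these data in the stated spaces and for $T$, $|\Omega|$, $\ell$, $|u_a|$ and $|u_b|$. Examples 1 and 2 of Hoppe and Neitzel (2021) satisfy all three assumptions. Their Example 3 has a Robin condition and is not covered.

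We treat two cases at once.

- In the *time-continuous* case, $X=L^2(Q)$ and $(\mathcal Iw)(t)=\int_0^tw$.
- In the *time-discrete* case, we fix any grid $0=t_0<\dots<t_N=T$ with steps $\tau_n$. Then $X\subset L^2(Q)$ consists of the functions with constant value $w^n$ on $(t_{n-1},t_n]$, and $(\mathcal Iw)^n=\sum_{j\le n}\tau_jw^j$. Controls are step functions, $f$ and $y_d$ are replaced by their averages over the time intervals, and explicit functions of $t$ are evaluated at $t_n$. This is the implicit Euler scheme.

A *finite setting* is a time-discrete one in which $\Omega$ is a finite set. A *coefficient* is a function $a\in X$ with $\lambda\le a\le\Lambda$.

The linearization error of $\Xi$ is
$$D(s,s'):=\Xi(s)-\Xi(s')-\xi(s')(s-s')=\int_s^{s'}\big(\xi(s')-\xi(\sigma)\big)\,d\sigma .$$
It satisfies
$$0\le D(s,s')\le\min\{\Lambda|s-s'|,\ \tfrac L2|s-s'|^2\}.\tag{2}$$
Given $\delta>0$, choose $n_\delta$ so that $\xi$ varies by at most $\delta$ on each of $(-\infty,-n_\delta]$ and $[n_\delta,\infty)$. Splitting the integral at $\pm n_\delta$ gives
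$$D(s,s')\le\delta|s-s'|+\Lambda(n_\delta+|s|).\tag{3}$$

## 3 Optimality conditions and SQP method

### 3.1 The state equation in $L^2$

Let $\mathcal K:=A\mathcal I$ with its natural domain in $X$. The operator $\mathcal I$ is monotone, that is, $\langle\mathcal Iw,w\rangle\ge0$. By the spectral theorem, $\mathcal K$ is a direct integral of the bounded monotone operators $\alpha\mathcal I$, $\alpha\ge0$. Hence it is maximal monotone, and $\mathcal K^*=A\mathcal I^*$. In particular, $R:=(1+\Lambda\mathcal K)^{-1}$ and $1-R$ have norm at most one.

We understand the state equation in the integrated form
$$y+\mathcal K\Xi(y)=F(u):=y_{\rm in}+\mathcal I(f+Bu).\tag{SE}$$
Weak solutions satisfy (SE), and the same applies to the linearized equations below. By uniqueness, our solutions and iterates are therefore the usual ones whenever the latter exist. The following lemma is a form of the standard duality estimate.

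**Lemma 3.1** *The following statements hold for $\mathcal K$ and for $\mathcal K^*$.*

1. *Let $\phi:X\to X$ be a superposition operator whose pointwise difference quotients lie in $[\lambda,\Lambda]$. Then $y+\mathcal K\phi(y)=F$ has a unique solution for each $F\in X$.*
2. *If $a$ is a coefficient and $z+\mathcal K(az-g)=F$, then $\lambda\|z\|\le\Lambda\|F\|+\|g\|$.*
3. *In part 2, let the coefficients converge in measure and let $(F,g)$ converge strongly (weakly) in $X^2$. Then the solutions converge strongly (weakly) to the solution of the limit equation.*

*Proof* The equation in part 1 is equivalent to
$$y=RF+(1-R)\big(y-\phi(y)/\Lambda\big),\tag{4}$$
and the right-hand side is a contraction with constant $1-\lambda/\Lambda$. This gives parts 1 and 2. In the strong case of part 3, the difference $z_l-z$ solves the equation with coefficient $a_l$ and data $F_l-F$ and $g_l-g-(a_l-a)z$, which tend to zero. In the weak case $(z_l)$ is bounded, $z_l\rightharpoonup z$ implies $a_lz_l\rightharpoonup az$, and the graph of $\mathcal K$ is weakly closed. □

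Let $S(u)$ be the solution of (SE). Part 2, with a difference quotient of $\Xi$ as coefficient, shows that $\|S(u')-S(u)\|\le(\Lambda/\lambda)\|\mathcal IB(u'-u)\|$. Since $\mathcal IB$ is compact, $j(u):=J(S(u),u)$ attains its minimum on $U_{ad}$.

### 3.2 First and second order conditions

For $y=S(u)$, Lemma 3.1 defines $\pi=\pi(u)$, $\zeta=\zeta(u)$ and $p=p(u)$ by
$$\pi=\mathcal K^*\zeta,\qquad \zeta=y-y_d-\xi(y)\pi,\qquad p=\mathcal I^*\zeta .\tag{AE}$$
Thus $\pi=Ap$, and $p$ solves $-\partial_tp+\xi(y)Ap=y-y_d$ with $p(T)=0$. Put $\nabla j(u):=\gamma u+B^*p(u)$.

If $y'=S(u+v)$ and $z=y'-y$, then $z+\mathcal K(\xi(y)z+D(y',y))=\mathcal IBv$. Testing with $\zeta$ gives
$$j(u+v)=j(u)+\langle\nabla j(u),v\rangle+\tfrac\gamma2\|v\|^2+\tfrac12\|z\|^2-\langle\pi(u),D(y',y)\rangle.\tag{5}$$
By (2), $D(y',y)/\|v\|$ is bounded in $L^2$ and tends to zero in $L^1$ as $v\to0$. So $\nabla j$ is the gradient of $j$, and it is continuous by Lemma 3.1.

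A control $u\in U_{ad}$ is *stationary* if
$$\operatorname{res}(u):=\big\|u-\operatorname{Proj}_{U_{ad}}\big(-\gamma^{-1}B^*p(u)\big)\big\|$$
vanishes. A stationary control $\bar u$ satisfies $\operatorname{Var}\bar u\le\gamma^{-1}\operatorname{Var}B^*p(\bar u)<\infty$. We write $\bar y=S(\bar u)$, $\bar\pi=\pi(\bar u)$ and $\bar H:=\xi'(\bar y)\bar\pi$. Lemma 4.1 will show that $\bar H$ is bounded.

The critical cone consists of those $v$ in the closed cone generated by $U_{ad}-\bar u$ for which $\langle\nabla j(\bar u),v\rangle=0$. Let $z_v$ solve $z_v+\mathcal K(\xi(\bar y)z_v)=\mathcal IBv$. The no-gap second order sufficient condition is
$$\gamma\|v\|^2+\int(1-\bar H)z_v^2>0\qquad\text{for all critical }v\ne0.\tag{SSC}$$

### 3.3 The SQP method

Fix $H^\bullet\ge0$ and $\kappa\ge0$. Given $y_k\in X$, $u_k\in U_{ad}$ and a weight $H_k\in X$ with $|H_k|\le H^\bullet$, the next iterate $(y_{k+1},u_{k+1})$ solves
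$$\left\{\begin{aligned}&\min\ J(y,u)-\tfrac12\int H_k(y-y_k)^2+\tfrac\kappa2\|u-u_k\|^2\\ &\text{subject to}\quad u\in U_{ad},\qquad y+\mathcal K\big(\Xi(y_k)+\xi(y_k)(y-y_k)\big)=F(u).\end{aligned}\right.\tag{QP}$$
The associated adjoint quantities are
$$\pi_{k+1}=\mathcal K^*\zeta_{k+1},\qquad \zeta_{k+1}=y_{k+1}-y_d-H_k(y_{k+1}-y_k)-\xi(y_k)\pi_{k+1},\qquad p_{k+1}=\mathcal I^*\zeta_{k+1}.\tag{6}$$
The reduced objective of (QP) has the gradient $\gamma u_{k+1}+\kappa(u_{k+1}-u_k)+B^*p_{k+1}$ at $u_{k+1}$. It is weakly lower semicontinuous because $\mathcal IB$ is compact, so minimizers exist.

The method of Hoppe and Neitzel (2021) corresponds to $\kappa=0$ and $H_k=\xi'(y_k)Ap_k$. Its truncated version is
$$H_k=\operatorname{Proj}_{[-H^\bullet,H^\bullet]}\big(\xi'(y_k)\pi_k\big).\tag{7}$$
The choice $H_k=0$ gives the Gauss–Newton method.

## 4 Auxiliary results

### 4.1 Regularity of the state and the adjoint state

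For $M>0$ let
$$Y_M:=\{y\in X:\ |y|\le M\ \text{ and }\ y+Mt/T\text{ is nondecreasing in }t\}.$$

**Lemma 4.1** *For every $\Theta$ there is $M$, depending only on $\xi$, $K_0$ and $\Theta$, such that all $u\in U_{ad}$ with $\operatorname{Var}u\le\Theta$ satisfy $S(u)\in Y_M$ and $|\pi(u)|\le M$.*

The proof is given in Sect. 7. The assertion on $S(u)$ needs no more of $\xi$ than Assumption 2.2.

### 4.2 Reduction to finite settings

**Lemma 4.2** *There are finite settings with positive definite operators $A_l$ and spaces $X_l\subset X$ of step functions such that the averaging projections $\Pi_l:X\to X_l$ tend strongly to the identity and the following holds.*

*Let $y$ solve $y+\mathcal K\phi(y)=F$ and let $y_l$ solve $y_l+\mathcal K_l\phi_l(y_l)=F_l$, both as in Lemma 3.1. If $F_l\to F$ and $\phi_l(\Pi_ly)\to\phi(y)$ in $X$, then $y_l\to y$. The same holds for the adjoint operators.*

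*For a given $w\in L^\infty(\Omega)\cap\operatorname{dom}A$ with $Aw\in L^\infty(\Omega)$, one can arrange that $\|A_l\Pi_lw\|_\infty\le\|Aw\|_\infty+1$.*

*Proof* Let $A_\varepsilon=\varepsilon^{-1}(1-e^{-\varepsilon A})+\varepsilon$. By the spectral theorem, the corresponding resolvents $R_\varepsilon$ and $R_\varepsilon^*$ converge strongly to $R$ and $R^*$ as $\varepsilon\to0$.

If $\Pi$ averages over a finite partition of $\Omega$, then $\Pi A_\varepsilon\Pi$ is positive definite on the range of $\Pi$ and has the form (1). For fixed $\varepsilon$, refine the partition and, in the time-continuous case, a time grid. The resulting operators $\mathcal K_l\Pi_l$ are uniformly bounded and converge strongly to $A_\varepsilon\mathcal I$, as do their adjoints to $A_\varepsilon\mathcal I^*$. Hence the resolvents converge. A diagonal sequence gives $R_l\Pi_l\to R$ and $R_l^*\Pi_l\to R^*$ strongly. Since the contraction constant in (4) does not depend on $l$, the fixed points converge.

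Finally, $\|A_\varepsilon w\|_\infty\le\|Aw\|_\infty+\varepsilon\|w\|_\infty$, and $A_\varepsilon$ is bounded on $L^\infty$. The partition can be chosen so that $\|\Pi w-w\|_\infty$ is arbitrarily small. □

### 4.3 A truncated duality inequality

Call $(\bar m,\vartheta)\in X^2$ a *reference pair* if $\bar m\ge1$ is nonincreasing in $t$, and $\vartheta\ge\lambda$ depends only on $t$. For a coefficient $a$, let $m=m[a]$ solve
$$m+\mathcal K^*(am-\vartheta)=\bar m.\tag{8}$$
This is the backward Fokker–Planck equation $-\partial_tm+A(am-\vartheta)=-\partial_t\bar m$, whose source is nonnegative.

**Proposition 4.3** *For every reference pair and every coefficient $a$, the function $m=m[a]$ is nonnegative and satisfies*
$$\int(c-m)_+\,(am-\lambda c)\ge0\qquad\text{for }0<c\le1.\tag{9}$$
*Consequently, with $\beta:=2\lambda/(\Lambda-\lambda)$,*
$$|\{m<\varepsilon\}|\le4(2\varepsilon)^\beta\,\|(1-m)_+\|^2\qquad\text{for }0<\varepsilon\le\tfrac12.\tag{10}$$

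*Proof* The projections $\Pi_l$ preserve coefficients and reference pairs. By Lemma 4.2 it suffices to prove $m\ge0$ and (9) in a finite setting with positive definite $A$.

*Step 1: Positivity.* With $m^{N+1}:=\bar m^{N+1}:=1$, equation (8) reads
$$m^n-m^{n+1}+\tau_nA(a^nm^n-\vartheta^n)=\bar m^n-\bar m^{n+1}\ge0 .$$
The matrix $1/a^n+\tau_nA$ has a nonnegative inverse, and $A1\ge0$. Backward induction gives $m\ge0$.

*Step 2: Extension by the heat flow.* Put $z=c-m$ and $w=am-\lambda c$ on $\Omega$. At the boundary node put $z_*=c-1$ and $w_*=\vartheta-\lambda c$. For functions on $\Omega\cup\{*\}$ define $\tilde Av:=A(v-v_*)$ on $\Omega$ and $(\tilde Av)_*:=0$. Then $(\tilde Av,\varphi)=\mathcal E(v,\varphi)$ whenever $\varphi_*=0$. On $\Omega\cup\{*\}$ we have
$$w^n+\lambda z^n\ge0,\qquad \tau_n\tilde Aw^n\ge z^n-z^{n+1},\qquad z^{N+1}\le0.\tag{11}$$
The semigroup $e^{-s\tilde A}v=v_*+e^{-sA}(v-v_*)$ preserves positivity, fixes the value at $*$, and commutes with $\tilde A$. Hence (11) also holds for $Z=e^{-s\tilde A}z$ and $W=e^{-s\tilde A}w$.

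*Step 3: A two-point inequality.* At each time level we claim that
$$\mathcal E(Z,\mathbf 1_{\{Z>0\}}W)\ge\mathcal E(W,Z_+).$$
Compare the contributions of a pair $i,j$ to the two sides. They coincide if $Z_i$ and $Z_j$ are both positive or both nonpositive. If $Z_i>0\ge Z_j$, their difference is $c_{ij}$ times
$$W_i(Z_i-Z_j)-Z_i(W_i-W_j)=Z_i(W_j+\lambda Z_j)+|Z_j|(W_i+\lambda Z_i),$$
which is nonnegative by (11).

*Step 4: Monotonicity.* The function $\Phi(s):=\sum_n\tau_n(Z^n_+,W^n)$ is locally Lipschitz. Since $Z_*\le0$, both $Z_+$ and $\mathbf 1_{\{Z>0\}}W$ vanish at $*$. For almost every $s$, Step 3 and (11) give
$$\begin{aligned}\Phi'(s)&=-\sum_n\tau_n\big[\mathcal E(Z^n,\mathbf 1_{\{Z^n>0\}}W^n)+\mathcal E(W^n,Z^n_+)\big]\le-2\sum_n\tau_n(\tilde AW^n,Z^n_+)\\ &\le-2\sum_n(Z^n-Z^{n+1},Z^n_+)\le-\sum_n\big[(Z^n_+,Z^n_+)-(Z_+^{n+1},Z_+^{n+1})\big]\le0 .\end{aligned}$$
As $s\to\infty$ we have $Z\to c-1\le0$, so $\Phi(s)\to0$. Thus $\Phi(0)\ge0$, which is (9).

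*Step 5: Proof of (10).* We return to the general setting and put $G(c)=\|(c-m)_+\|^2$. Then $G'(c)=2\int(c-m)_+$ and $\int m(c-m)_+=\frac c2G'(c)-G(c)$. Since $am\le\Lambda m$, inequality (9) implies $\Lambda(\frac c2G'-G)\ge\frac{\lambda c}2G'$, that is, $cG'\ge(2+\beta)G$. Therefore $G(c)\le c^{2+\beta}G(1)$. It remains to note that $\varepsilon^2|\{m<\varepsilon\}|\le G(2\varepsilon)$. □

## 5 Newton's method for the state equation

Let $\bar y\in X$ solve the state equation for some data. If we subtract this equation from its linearization at $y\in X$, the data drop out. The Newton iterate $y^+=:\mathcal N_{\bar y}(y)$ is determined by
$$e^++\mathcal K\omega=0,\qquad e^+:=y^+-\bar y,\qquad \omega:=\xi(y)e^+-D(\bar y,y).\tag{12}$$
We use (12) as the definition of $\mathcal N_{\bar y}$ for arbitrary $\bar y\in X$, and abbreviate
$$e=y-\bar y,\qquad r=D(\bar y,y),\qquad d=D(y^+,y).$$
Lemma 3.1 and (2) give $\lambda\|e^+\|\le\|r\|\le\Lambda\|e\|$.

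### 5.1 A Lyapunov function

Fix a reference pair and define $\Delta(y):=\langle m[\xi(y)],D(\bar y,y)\rangle\ge0$. Testing (8) with $\omega$ and using (12) shows that
$$\langle m[a],ae^+-\omega\rangle=\langle\vartheta,e^+\rangle-\langle\bar m,\omega\rangle\tag{13}$$
for every coefficient $a$. So the left-hand side does not depend on $a$. For $a=\xi(y)$ it equals $\Delta(y)$. Since $\omega=\Xi(y^+)-\Xi(\bar y)-d$, the choice $a=\xi(y^+)$ gives the policy improvement identity
$$\Delta(y)-\Delta(y^+)=\langle m[\xi(y^+)],d\rangle\ge0.\tag{14}$$

**Proposition 5.1** *For every $M$ there are $C$ and $q<1$, depending only on $\xi$ and $M$, and a function $V:X\times Y_M\to\mathbb R$ such that*
$$\|y-\bar y\|^2\le V(y,\bar y)\le C\|y-\bar y\|^2,\tag{15}$$
$$V(\mathcal N_{\hat y}(y),\bar y')\le qV(y,\bar y)+C\big(\|\hat y-\bar y\|^2+\|\hat y-\bar y'\|^2\big)\tag{16}$$
*for all $y\in X$ and $\bar y,\hat y,\bar y'\in Y_M$.*

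*Proof* All constants in this proof depend only on $\xi$ and $M$.

*Step 1: The weights.* Choose
$$\vartheta(t)=\Lambda\exp\Big(\frac{LM(T-t)}{\lambda T}\Big),\qquad \bar m=\frac{\vartheta}{\xi(\bar y)}.$$
The function $\log\xi$ is nondecreasing with Lipschitz constant $L/\lambda$, and $\bar y\in Y_M$. Hence $\bar m$ is nonincreasing in $t$. So this is a reference pair with $1\le\bar m\le C$ and $m[\xi(\bar y)]=\bar m$.

For $m=m[\xi(y)]$ we have
$$(m-\bar m)+\mathcal K^*\big(\xi(y)(m-\bar m)+(\xi(y)-\xi(\bar y))\bar m\big)=0 .$$
Thus $\|(1-m)_+\|\le\|m-\bar m\|\le C\|e\|$, and (10) gives $|\{m<\varepsilon\}|\le C\varepsilon^\beta\|e\|^2$. Splitting $Q$ into this set and its complement, we obtain
$$\int g\le\varepsilon^{-1}\langle m[\xi(y)],g\rangle+C\varepsilon^{\beta/2}\|y-\bar y\|\,\|g\|\tag{17}$$
for all $y\in X$, $0\le g\in X$ and $0<\varepsilon\le\frac12$.

*Step 2: Contraction for fixed $\bar y$.* By (2) and (3), $r^2\le\delta\Lambda e^2+\Lambda(n_\delta+M)r$. For small $\delta$ this gives $\|e^+\|^2\le\frac14\|e\|^2+C\int r$. Apply (17) with $g=r$ and small $\varepsilon$ to get
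$$\|e^+\|^2\le\tfrac12\|e\|^2+C_1\Delta(y).\tag{18}$$
Next take $a=\xi(\bar y)$ in (13). This yields
$$\Delta(y)=\langle\bar m,d-D(y^+,\bar y)\rangle\le C\int d\le C\|e\|^2.$$
Apply (17) at $y^+$ with $g=d$, and use (14) and $\|e^+\|+\|d\|\le C\|e\|$:
$$\Delta(y)\le C\varepsilon^{-1}\big(\Delta(y)-\Delta(y^+)\big)+C\varepsilon^{\beta/2}\|e\|^2 .$$
Inserting this into (18) with a sufficiently small $\varepsilon$, we find
$$\|e^+\|^2\le\tfrac34\|e\|^2+C_2\big(\Delta(y)-\Delta(y^+)\big).$$
Define $V(y,\bar y):=\|e\|^2+C_2\Delta(y)$. Then (15) holds, and for some $q_0<1$,
$$V(y^+,\bar y)\le V(y,\bar y)-\tfrac14\|e\|^2\le q_0V(y,\bar y).\tag{19}$$

*Step 3: Dependence on $\bar y$.* Fix $y$, let $h=\bar y'-\bar y$, and let primes denote the quantities formed with $\bar y'$. The function $\vartheta$ is unchanged. Lemma 3.1 gives $\|m'-m\|\le C\|\bar m'-\bar m\|\le C\|h\|$. Pointwise, $|r'-r|\le|h|\min\{\Lambda,L(|e|+|h|)\}$. In the decomposition
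$$\langle m',r'\rangle-\langle m,r\rangle=\langle m'-m,r'\rangle+\langle m-\bar m,r'-r\rangle+\langle\bar m,r'-r\rangle,$$
each term is therefore bounded by $C\|h\|(\|e\|+\|h\|)$. By (15) and Young's inequality,
$$V(y,\bar y')\le(1+\eta)V(y,\bar y)+C_\eta\|h\|^2\qquad\text{for every }\eta>0.$$
Use this once before and once after applying (19) with $\hat y$. If $(1+\eta)^2q_0<1$, we obtain (16). □

### 5.2 Global convergence

**Theorem 5.2** *Let Assumptions 2.1 and 2.2 hold. Let $\bar y,y_0\in X$ be arbitrary and $y_{k+1}=\mathcal N_{\bar y}(y_k)$.*

1. *The iterates converge to $\bar y$ in $L^2(Q)$.*
2. *If $\bar y\in Y_M$, then $\|y_k-\bar y\|\le Cq^k\|y_0-\bar y\|$, where $C$ and $q<1$ depend only on $\xi$ and $M$.*
3. *If in addition the setting is finite, let $\nu$ be the smallest measure of a space-time cell. Then there is $k_0\le C\log(2+\nu^{-1/2}\|y_0-\bar y\|)$ such that $\|y_{k_0+k}-\bar y\|_\infty\le2^{-2^k}$ for all $k\ge0$. Again $C$ depends only on $\xi$ and $M$.*

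*Proof* Write $e_k,r_k,d_k$ for the quantities associated with $y=y_k$. Part 2 follows from Proposition 5.1.

For part 3, note that $\|e_k\|_\infty\le\nu^{-1/2}\|e_k\|$ and $\lambda\|e_{k+1}\|\le\frac L2\|e_k\|_\infty\|e_k\|$. So the numbers $x_k=\max\{1,L/(2\lambda)\}\nu^{-1/2}\|e_k\|$ satisfy $x_{k+1}\le x_k^2$. By part 2, $x_{k_0}\le\frac12$ for some $k_0$ of the stated size.

For part 1, inequality (3) gives $\|e_{k+1}\|\le\frac12\|e_k\|+C$, where $C$ now depends on $\bar y$ and $|Q|$. Hence $(e_k)$ and $(d_k)$ are bounded in $L^2$. Use the reference pair $(1,\lambda)$. By (14), $\langle m[\xi(y_{k+1})],d_k\rangle\to0$. By (10), $|\{m[\xi(y_{k+1})]<\varepsilon\}|\le4(2\varepsilon)^\beta|Q|$ for all $k$. Thus $d_k\to0$ in measure, and therefore in $L^s(Q)$ for every $s<2$.

The operator $1-R$ maps $g$ to $\Lambda Av$, where $\partial_tv+\Lambda Av=g$ and $v(0)=0$. It is bounded on $L^s(Q)$ for $1<s<\infty$. In the time-continuous case this is the theorem of Lamberton (1987): a bounded analytic semigroup on $L^2$ that is contractive on all $L^s$ has maximal $L^s$-regularity. In the time-discrete case it follows from the contractivity of the resolvents of $A$.

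We now interpolate, as in Cañizo et al. (2014). By the Riesz–Thorin theorem there is $s<2$ with $(1-\lambda/\Lambda)\|1-R\|_{L^s\to L^s}<1$. With a difference quotient $a$ of $\Xi$, equation (12) reads $e_{k+1}+\mathcal K(ae_{k+1}-d_k)=0$. So (4) gives $\|e_{k+1}\|_{L^s}\le C\|d_k\|_{L^s}\to0$.

Finally, $r_k\le\delta|e_k|+\Lambda\min\{|e_k|,n_\delta+|\bar y|\}$, and the last term tends to zero in $L^2$ by dominated convergence. With $\delta=\lambda/2$ we get $\|e_{k+1}\|\le\frac12\|e_k\|+o(1)$. Hence $\|e_k\|\to0$. □

## 6 Convergence of the SQP method

The state equation of (QP) says that $y_{k+1}=\mathcal N_{S(u_{k+1})}(y_k)$. We first bound the variation of the controls, so that Lemma 4.1 and Proposition 5.1 apply. We then treat the method with a ball constraint and the method with a proximal term.

### 6.1 Estimates for the subproblems

Unless stated otherwise, constants in this section depend only on $\xi$, $K_0$, $H^\bullet$ and $\min\{\gamma,1\}$.

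The state equation of (QP) can be written as $y_{k+1}+\mathcal K(\xi(y_k)y_{k+1}-D(0,y_k))=F(u_{k+1})$. From (3), (6) and Lemma 3.1 we obtain
$$\|y_{k+1}\|\le\tfrac12\|y_k\|+C,\qquad \operatorname{Var}B^*p_{k+1}\le C\|\zeta_{k+1}\|\le C(1+\|y_k\|).\tag{20}$$
Hence there is $C_0$ such that $\operatorname{Var}B^*p_k\le C_0$ after a number of steps that is bounded in terms of $\|y_0\|$. We enlarge $C_0$ so that also $\operatorname{Var}B^*p(u)\le C_0$ for all $u\in U_{ad}$.

Fix $\Theta:=1+C_0/\min\{\gamma,1\}$. Let $M$ be given by Lemma 4.1 and $V$ by Proposition 5.1. Every stationary control has variation at most $C_0/\gamma\le\Theta$.

For $u\in U_{ad}$ and $\hat y=S(u)$, the differences $\tilde\pi=\pi_{k+1}-\pi(u)$ and $\tilde\zeta=\zeta_{k+1}-\zeta(u)$ satisfy $\tilde\pi=\mathcal K^*\tilde\zeta$ and
$$\tilde\zeta+\xi(y_k)\tilde\pi=(1-H_k)(y_{k+1}-\hat y)+H_k(y_k-\hat y)-\big(\xi(y_k)-\xi(\hat y)\big)\pi(u).\tag{21}$$
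If $\operatorname{Var}u\le\Theta$, then $|\pi(u)|\le M$, and Lemma 3.1 gives
$$\|\pi_{k+1}-\pi(u)\|+\|B^*(p_{k+1}-p(u))\|\le C\big(\|y_k-\hat y\|+\|y_{k+1}-\hat y\|\big).\tag{22}$$

The next lemma adapts the contradiction argument of Casas and Tröltzsch (2012).

**Lemma 6.1** *Let $\bar u$ be stationary and satisfy (SSC), and let $H^*>0$. There is $\delta>0$, depending on the problem, with the following property. Let $a$ be a coefficient, $|H|\le H^*$, $v\in U_{ad}-\bar u$ and $z+\mathcal K(az)=\mathcal IBv$. If $\|a-\xi(\bar y)\|$, $\|H-\bar H\|$ and $\|v\|$ are at most $\delta$, then*
$$\langle\nabla j(\bar u),v\rangle+\gamma\|v\|^2+\int(1-H)z^2\ge\delta\|v\|^2 .$$

*Proof* Suppose that $a_l,H_l,v_l,z_l$ violate the claim for $\delta=1/l$. We may assume that $v_l/\|v_l\|\rightharpoonup v$. By compactness of $\mathcal IB$ and Lemma 3.1, $z_l/\|v_l\|\to z_v$ strongly. Since $0\le\langle\nabla j(\bar u),v_l\rangle=O(\|v_l\|^2)$, the direction $v$ is critical. Division by $\|v_l\|^2$ gives $\gamma+\int(1-\bar H)z_v^2\le0$ in the limit. As $\|v\|\le1$, condition (SSC) forces $v=0$. Then $\gamma\le0$, a contradiction. □

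### 6.2 SQP method on an $L^2$-ball

In this subsection $\kappa=0$, the weight $H_k$ is given by (7), and $u_{k+1}$ is any minimizer of (QP) under the additional constraint $\|u-\bar u\|\le\rho$.

**Lemma 6.2** *Let $\bar u$ be stationary and satisfy (SSC), and let $H^\bullet\ge\|\bar H\|_\infty$. There is $\rho_1>0$ with the following property. For every $\eta>0$ there is $\delta_\eta>0$ such that, for all $\rho\le\rho_1$,*
$$\|y_k-\bar y\|+\|\pi_k-\bar\pi\|\le\delta_\eta\quad\Longrightarrow\quad\|u_{k+1}-\bar u\|\le\eta\|y_k-\bar y\|.$$

*Proof* Let $j_k$ be the reduced objective of (QP) and $g_k=\nabla j_k(\bar u)-\nabla j(\bar u)$. If $z+\mathcal K(\xi(y_k)z)=\mathcal IBv$, then
$$j_k(\bar u+v)-j_k(\bar u)=\langle\nabla j(\bar u)+g_k,v\rangle+\tfrac\gamma2\|v\|^2+\tfrac12\int(1-H_k)z^2 .$$
As $(y_k,\pi_k)\to(\bar y,\bar\pi)$ in $X^2$, we have $\xi(y_k)\to\xi(\bar y)$ and $H_k\to\bar H$ boundedly in measure. Take $\rho_1=\delta$ from Lemma 6.1. For $(y_k,\pi_k)$ close to $(\bar y,\bar\pi)$, the right-hand side is at least $\frac\delta2\|v\|^2-\|g_k\|\|v\|$ for all feasible $v$. Hence $\|u_{k+1}-\bar u\|\le2\|g_k\|/\delta$.

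It remains to show that $\|g_k\|=o(\|e_k\|)$, where $e_k=y_k-\bar y$, along any sequence $(y_k,\pi_k)\to(\bar y,\bar\pi)$. The state of (QP) for the control $\bar u$ is $\bar y+e_k^+=\mathcal N_{\bar y}(y_k)$. As in (21), $g_k=B^*\mathcal I^*\tilde\zeta_k$, where
$$\tilde\pi_k=\mathcal K^*\tilde\zeta_k,\qquad\tilde\zeta_k+\xi(y_k)\tilde\pi_k=(1-H_k)e_k^++(H_k-\sigma_k\bar\pi)e_k$$
and $\sigma_k=\int_0^1\xi'(\bar y+se_k)\,ds$. If $e_k=0$, then $g_k=0$, so we assume $e_k\ne0$.

By (2), $D(\bar y,y_k)/\|e_k\|$ is bounded in $L^2$ and tends to zero in $L^1$. It therefore tends to zero weakly in $L^2$. By (12) and Lemma 3.1, so does $e_k^+/\|e_k\|$. Moreover, $H_k-\sigma_k\bar\pi\to0$ boundedly in measure. Hence the last right-hand side, divided by $\|e_k\|$, tends to zero weakly. Lemma 3.1 gives $\tilde\zeta_k/\|e_k\|\rightharpoonup0$, and $B^*\mathcal I^*$ is compact. □

**Theorem 6.3** *Let Assumptions 2.1–2.3 hold, let $\bar u$ be stationary and satisfy (SSC), and let $H^\bullet\ge\|\bar H\|_\infty$. There is $\rho_0>0$ such that the following holds for all $0<\rho\le\rho_0$ and every initial guess $(y_0,\pi_0)\in X^2$.*

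*The iterates $(y_k,u_k,\pi_k)$ converge R-linearly in $L^2$ to $(\bar y,\bar u,\bar\pi)$, and $\|u_{k+1}-\bar u\|=o(\|y_k-\bar y\|)$. In particular, the ball constraint is inactive after finitely many steps.*

*Proof* Since $\bar u\in U_{ad}$ lies in the interior of the ball, there is a multiplier $\nu_k\ge0$ with
$$u_{k+1}=\operatorname{Proj}_{U_{ad}}\frac{\nu_k\bar u-B^*p_{k+1}}{\gamma+\nu_k}.$$
The projection does not increase the variation. Hence $\operatorname{Var}u_{k+1}\le\Theta$ and $S(u_{k+1})\in Y_M$ for large $k$. For these $k$, inequality (16) gives
$$V(y_{k+1},\bar y)\le qV(y_k,\bar y)+C\|u_{k+1}-\bar u\|^2.\tag{23}$$
The last term is at most $C\rho^2$. Together with (15) and (22), this yields
$$\limsup_{k\to\infty}\big(\|y_k-\bar y\|+\|\pi_k-\bar\pi\|\big)\le C'\rho,$$
where $C'$ does not depend on $\rho$ or on the initial guess.

Choose $\eta$ with $q+C\eta^2<1$, and then $\rho_0\le\rho_1$ with $C'\rho_0<\delta_\eta$. Lemma 6.2 applies for all large $k$, and (23) becomes $V(y_{k+1},\bar y)\le(q+C\eta^2)V(y_k,\bar y)$. The assertions follow from (15), (22) and Lemma 6.2. □

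### 6.3 SQP method on $U_{ad}$

We now drop the ball constraint and allow arbitrary weights with $|H_k|\le H^\bullet$.

**Theorem 6.4** *Let Assumptions 2.1–2.3 hold. There is $\kappa_0$, depending only on $\xi$, $K_0$, $H^\bullet$ and $\min\{\gamma,1\}$, such that for $\gamma+\kappa\ge\kappa_0$ the reduced problems (QP) are strictly convex. Moreover, the following holds for every $y_0\in X$ and every $u_0\in U_{ad}$ of bounded variation.*

1. *The sequence $(u_k)$ is relatively compact in $L^2$, all its accumulation points are stationary, and*
$$\sum_{k=0}^\infty\big(\|y_k-S(u_k)\|^2+\operatorname{res}(u_k)^2\big)\le C_* .$$
2. *If $\gamma\ge\kappa_0$, so that $\kappa=0$ is allowed, then (OCP) has exactly one stationary control $\bar u$, and $\|y_k-\bar y\|+\|u_k-\bar u\|\le C_*q_*^k$ with $q_*<1$.*
3. *If an accumulation point $\bar u$ satisfies (SSC), then $(y_k,u_k)$ converges R-linearly to $(\bar y,\bar u)$.*

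*The constants $C_*$ and $q_*$ depend only on $\xi$, $K_0$, $H^\bullet$, $\gamma$, $\kappa$ and a bound for $\|y_0\|+\operatorname{Var}u_0$. In particular, they are independent of the time grid and depend on $A$ only through $K_0$.*

*Proof* By Lemma 3.1 the reduced Hessian of (QP) is bounded below by $\gamma+\kappa-C$. This gives strict convexity for large $\kappa_0$. The minimizer satisfies
$$u_{k+1}=\operatorname{Proj}_{U_{ad}}\frac{\kappa u_k-B^*p_{k+1}}{\gamma+\kappa},\qquad\text{so}\qquad \operatorname{Var}u_{k+1}\le\frac{\kappa\operatorname{Var}u_k+\operatorname{Var}B^*p_{k+1}}{\gamma+\kappa}.$$
By (20), $\operatorname{Var}u_k\le\Theta$ for all $k\ge k_0$, where $k_0$ has the dependencies allowed for $C_*$. The earlier iterates are bounded by (20) and only affect $C_*$. Let $k\ge k_0$ from now on.

*Step 1: Descent.* Put $V_k=V(y_k,S(u_k))$ and $s_k=\|u_{k+1}-u_k\|$. By (16),
$$V_{k+1}\le qV_k+Cs_k^2.\tag{24}$$
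By (15), (22) and (24), the gradient error $g_k:=B^*(p_{k+1}-p(u_{k+1}))$ satisfies $\|g_k\|\le C(V_k^{1/2}+s_k)$. With $\varepsilon_k:=g_k+\kappa(u_{k+1}-u_k)$, the optimality condition of (QP) is
$$\langle\nabla j(u_{k+1})+\varepsilon_k,u-u_{k+1}\rangle\ge0\qquad\text{for all }u\in U_{ad}.\tag{25}$$
Expand $j$ at $u_{k+1}$ by (5), use $|\pi(u_{k+1})|\le M$ and (2), and apply (25) with $u=u_k$. This gives
$$j(u_k)-j(u_{k+1})\ge(\kappa+\tfrac\gamma2-C)s_k^2-\|g_k\|s_k .$$
Let $E_k:=j(u_k)+V_k$. Adding (24) and using Young's inequality, we obtain
$$E_k-E_{k+1}\ge\tfrac{1-q}2V_k+(\kappa+\tfrac\gamma2-C)s_k^2\ge\tfrac{1-q}2V_k+s_k^2\tag{26}$$
if $\kappa_0\ge2C+2$.

Since $E_k\ge0$, the terms $V_k+s_k^2$ are summable. Furthermore, (25) gives $\operatorname{res}(u_{k+1})\le\|\varepsilon_k\|/\gamma$. This proves the estimate in part 1. Compactness follows from Helly's theorem, and stationarity of the accumulation points from the continuity of $\operatorname{res}$.

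*Step 2: An error bound.* Let $\bar u$ be stationary and let $u\in U_{ad}$ have variation at most $\Theta$. Put $v=u-\bar u$, $y=S(u)$ and $z=y-\bar y$. Adding the expansions (5) at $u$ and at $\bar u$ gives
$$\langle\nabla j(u),v\rangle=\langle\nabla j(\bar u),v\rangle+\gamma\|v\|^2+\int(1-H)z^2,\qquad H:=\frac{\pi(u)D(\bar y,y)+\bar\pi D(y,\bar y)}{z^2},$$
with $H:=\bar H$ where $z=0$. Note that $|H|\le LM$. We claim that for some $\delta>0$,
$$\langle\nabla j(u),u-\bar u\rangle\ge\delta\|u-\bar u\|^2.\tag{27}$$

In the situation of part 2, after enlarging $\kappa_0$, this holds with $\delta=1$ for all such $u$. In particular the stationary control is unique.

In the situation of part 3, it holds for all such $u$ near $\bar u$, by Lemma 6.1. Indeed, $z+\mathcal K(az)=\mathcal IBv$ with a difference quotient $a$ of $\Xi$, and $(a,H)\to(\xi(\bar y),\bar H)$ in measure as $u\to\bar u$.

Whenever (27) applies to $u_{k+1}$, inequality (25) gives $\|u_{k+1}-\bar u\|\le\|\varepsilon_k\|/\delta$. Since $\varepsilon_k\to0$ and $s_k\to0$, a sequence that accumulates at $\bar u$ eventually stays in the region where (27) is valid. So $u_k\to\bar u$ in both cases, and $E_k$ decreases to $j(\bar u)$.

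*Step 3: The rate.* We now allow $C$ to depend also on $\kappa$ and $\delta$. By (5), (25) and Step 2,
$$j(u_{k+1})-j(\bar u)\le\|\varepsilon_k\|\|u_{k+1}-\bar u\|+C\|u_{k+1}-\bar u\|^2\le C\|\varepsilon_k\|^2 .$$
With (24) and (26) we obtain
$$E_{k+1}-j(\bar u)\le C(V_k+s_k^2)\le C(E_k-E_{k+1}).$$
This holds for all $k\ge k_0$ in part 2, and for all large $k$ in part 3. Hence $E_k-j(\bar u)$ decays geometrically. By (26), so do $V_k$ and $s_k$, and therefore also $\|u_k-\bar u\|$ and $\|y_k-\bar y\|$. □

**Remark 6.5** The constants are far from sharp. For small $\gamma$, our theorems need either the ball or the proximal term. They therefore do not fully explain the computations of Hoppe and Neitzel (2021), which use neither.

## 7 Regularity of the state and the adjoint state

We prove Lemma 4.1. The lower bound for $\partial_ty$ is an estimate in the tradition of Aronson and Bénilan (1979) and Crandall and Pierre (1982).

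Apply Lemma 4.2 with $w=\Xi(y_{\rm in})$, the initial values $\Xi^{-1}(\Pi_lw)$, and the averaged functions $f+Bu$ and $y_d$. Averaging increases neither the supremum nor the variation in time with values in $L^\infty$. The asserted bounds are preserved under $L^2$-convergence. We may therefore work in a finite setting. There, (1) implies that $(Av)_i\ge0$ if $v$ attains a nonnegative maximum at $i$.

*Step 1: Boundedness of the state.* Let $y=S(u)$, $g=f+Bu$ and $y^0=y_{\rm in}$. Then
$$y^n-y^{n-1}+\tau_nA\Xi(y^n)=\tau_ng^n.$$
Evaluating at an extremum of $y^n$ gives $\|y^n\|_\infty\le\|y^{n-1}\|_\infty+\tau_n\|g^n\|_\infty$. Hence $|y|\le C_1$.

*Step 2: The one-sided bound.* Put $v^n=(y^n-y^{n-1})/\tau_n$ and $w^n=(\Xi(y^n)-\Xi(y^{n-1}))/\tau_n$. Then $w^n=\sigma^nv^n$, where $\sigma^n\in[\lambda,\Lambda]$ is the mean of $\xi$ between $y^{n-1}$ and $y^n$. We have
$$v^1+\tau_1Aw^1=g^1-A\Xi(y_{\rm in}),\qquad v^n+\tau_nAw^n=v^{n-1}+g^n-g^{n-1}\quad(n\ge2).$$
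The first equation gives $w^1\ge-C$.

Let $n\ge2$, and suppose that $w^n$ attains a negative minimum at $i$. At this node,
$$w^n\ge\sigma^nv^{n-1}-\Lambda\|g^n-g^{n-1}\|_\infty .$$
If $v_i^{n-1}<0$, then $y_i^n<y_i^{n-1}<y_i^{n-2}$. By monotonicity of $\xi$ we get $\sigma_i^n\le\sigma_i^{n-1}$, and so $\sigma_i^nv_i^{n-1}\ge w_i^{n-1}$. In every case,
$$\|(-w^n)_+\|_\infty\le\|(-w^{n-1})_+\|_\infty+\Lambda\|g^n-g^{n-1}\|_\infty .$$
Summation gives $y^n-y^{n-1}\ge-C\tau_n$. Thus $y\in Y_M$ for a suitable $M$.

*Step 3: The adjoint state.* Let $a=\xi(y)$ and $h=y-y_d$. With $\pi^{N+1}=0$, equation (AE) reads
$$\pi^n-\pi^{n+1}=\tau_nA\zeta^n,\qquad\zeta^n=h^n-a^n\pi^n .$$
Put $c_0=\min_{|s|\le C_1}\xi'(s)>0$ and $Z_n=\max\{\|\zeta^n\|_\infty,\ \|h\|_\infty+\Lambda/c_0\}$.

Choose a node $i$ and a sign $\epsilon$ with $\epsilon\zeta_i^n=\|\zeta^n\|_\infty$. At this node $\epsilon A\zeta^n\ge0$, and hence $\epsilon\pi^n\ge\epsilon\pi^{n+1}$. For $n=N$ this gives $\|\zeta^N\|_\infty\le\|h\|_\infty$. For $n<N$, with $\delta=y_i^{n+1}-y_i^n$, it gives
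$$\begin{aligned}\|\zeta^n\|_\infty&\le\epsilon h_i^n+\frac{a_i^n}{a_i^{n+1}}\big(Z_{n+1}-\epsilon h_i^{n+1}\big)\\ &\le Z_{n+1}+\|y_d^{n+1}-y_d^n\|_\infty+|\delta|-\Big(1-\frac{a_i^n}{a_i^{n+1}}\Big)\big(Z_{n+1}-\epsilon h_i^{n+1}\big).\end{aligned}$$
If $\delta\ge0$, the last product is at least $(c_0\delta/\Lambda)(\Lambda/c_0)=\delta$. If $\delta<0$, then $|\delta|\le C\tau_{n+1}$ by Step 2, and the last two terms are bounded by $C\tau_{n+1}Z_{n+1}$. Therefore
$$Z_n\le(1+C\tau_{n+1})Z_{n+1}+\|y_d^{n+1}-y_d^n\|_\infty .$$
Gronwall's inequality bounds $\zeta$, and thus also $\pi=(h-\zeta)/a$. □

## 8 Examples

### 8.1 Monotonicity cannot be dropped

Let $\xi$ be even with $\Xi(1)>2\xi(1)$. Take a single node, $A=1$, zero data, and one time step of length $\tau=(\Xi(1)-2\xi(1))^{-1}$. The state equation is $y+\tau\Xi(y)=0$. Newton's method started at $1$ alternates between $1$ and $-1$.

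### 8.2 The uniform rate is nearly optimal

**Proposition 8.1** *There are a smooth $\xi$ satisfying Assumption 2.2, an operator $A$ satisfying Assumption 2.1, and a constant $C$ with the following property. For every $k\ge2$ there are $T$, $\bar y\in Y_1$ and a constant initial guess $y_0\neq\bar y$ such that the time-continuous Newton iterates satisfy*
$$\|y_k-\bar y\|\ge e^{-Ck\log k}\|y_0-\bar y\| .$$

*Proof* Let $\Omega=\{1,2,\dots\}$, where the point $i$ has mass $2^{-i}$. Put $(Av)_i=3v_i-2v_{i-1}-v_{i+1}$ with $v_0=0$. Let $\xi$ be smooth and nondecreasing, equal to $1$ on $(-\infty,-\frac12]$ and to $\Lambda$ on $[0,\infty)$, with $\Xi(-1)=-4$. Then $\Xi(s)=s-3$ for $s\le-\frac12$.

Let $\bar y$ solve $\partial_t\bar y+A\Xi(\bar y)=0$ with $\bar y(0)=-1$, and take $y_0\equiv-1$. The system is cooperative, $-1$ is a subsolution and $0$ is a solution. Hence $-1\le\bar y\le0$, and $\bar y$ is nondecreasing in $t$. So $\bar y\in Y_1$ and $\|y_0-\bar y\|^2\le T$.

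The function $\bar v=\mathcal I\Xi(\bar y)$ solves the cooperative system $\partial_t\bar v=\Xi(-1-A\bar v)$ with $\bar v(0)=0$. This system has the stationary solution $v_i=-i$. By comparison,
$$\int_0^T\Xi(\bar y_i)\,dt\ge-i.\tag{28}$$

For an iterate $y_n$, let $v=\mathcal I(\xi(y_{n-1})y_n-D(0,y_{n-1}))$. Then $y_n=-1-Av$ and
$$\partial_tv+\xi(y_{n-1})Av=-\xi(y_{n-1})-D(0,y_{n-1}).$$
The right-hand side is bounded by $2\Lambda$. The maximum principle gives $|v|\le2\Lambda T$, and so $|y_n+1|\le12\Lambda T$.

Let $T\ge1$, and suppose that $y_{n-1}\le-\frac12$ on $\{i\ge2t+b\}$ for some $b\ge1$. Then $z=y_n+1$ solves $\partial_tz+Az=0$ on $\{i\ge2t+b+1\}$, with $z(0)=0$. The function
$$12\Lambda T\exp\big(-\tfrac12(i-2t-b-1)\big)$$
is a supersolution there, because $4-2e^{1/2}-e^{-1/2}>0$, and it dominates $z$ on the complement. So it dominates $z$ everywhere. By induction,
$$y_k\le-\tfrac12\qquad\text{for }i\ge2t+1+k\big(1+2\log(24\Lambda T)\big).$$

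Choose an integer $T\le Ck\log k$ with $T\ge1+k(1+2\log(24\Lambda T))$. At the node $i=3T$ we then have $\Xi(y_k)\le-\frac72$ for all $t\le T$. With (28) this gives $\Lambda\int_0^T|\bar y_i-(y_k)_i|\,dt\ge T/2$. Hence $\|y_k-\bar y\|^2\ge8^{-T}T/(4\Lambda^2)$. □
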